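# Shaking the Bins: Optimal Coarsening of Covariates for Treatment Effects

Claude

*Autonomous unpublished manuscript*

**Abstract**

Covariates are often collected or released in a limited number of cells. This paper asks how much information about average treatment effects must be lost when the cells are chosen as well as possible before any data are seen. I assume mean independence given $p$ continuous covariates, bounded outcomes, overlap, a covariate density bounded above and below on a cube, and Hölder smoothness $\alpha$ for the propensity score and $\beta$ for the outcome regressions. Let $s=(\alpha+\beta)/p$. With any fixed partition into $K$ cells, every estimator of the ATT or ATE has worst-case error of order at least $K^{-2/p}$, however smooth these functions are. Randomization removes this barrier. For $s>1/2$, I determine the minimax rate over designs and estimators for every $K$ and every sample size $N$. If units may be assigned to cells with independent noise, the rate is $N^{-1/2}+K^{-s}$. If the cells themselves may be drawn at random, it is
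$$N^{-1/2}+K^{-s-1/2}+(N\sqrt K)^{-s/(1+s)}+(NK)^{-s/(1+2\max\{\alpha,\beta\}/p)}.$$
Explicit designs, tuned to $\alpha$ and $\beta$, attain these rates using only cell counts and cell means. The rates give the order of the number of cells needed for root-$N$ estimation. Above that order, the estimators attain the efficiency bound for uncoarsened data. With six covariates and $\alpha=\beta=3$, the number is $N^{3/2}$ for fixed partitions, $N^{1/2}$ with noise, and $N^{1/3}$ with random cells.

**JEL Classification:** C14, C21, C81

**Keywords:** Coarsening Bias, Discretized Covariates, Grouped Data, Minimax Rates, Randomized Rounding, Treatment Effects

## 1 Introduction

Surveys ask for income in brackets, and agencies publish outcomes by covariate cell. Liu (2026) shows that such coarsening can destroy the mean independence that identifies the average treatment effect (ATE) and the average treatment effect on the treated (ATT). That paper decomposes the resulting bias and bounds the effects using neighboring cells. It takes the cells as given.

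Someone chooses the cells, however, usually under a limit on their number and without knowing which treatments and outcomes will be studied. How much of the loss is forced by this limit, and how much comes from the way the cells are drawn? I answer this question for continuous covariates whose density is bounded above and below, with bounded outcomes, overlap, and Hölder smooth propensity scores and outcome regressions.

The first result is a barrier for all fixed partitions. With $p$ covariates and $K$ cells of any shape, there are two observationally equivalent populations whose effects differ by a multiple of $K^{-2/p}$. This holds even when the odds of treatment and the outcome regressions are known linear functions. With five or more covariates, uniform root-$N$ estimation therefore needs far more cells than observations.

The second and main result gives the minimax rates when the coarsening may be randomized. Noise in the assignment of units to cells makes higher-order smoothness usable. Drawing the cells at random gains a further factor of $K^{-1/2}$, until sampling error takes over in one of three ways. The lower bounds cover every design and estimator. They are matched, without logarithmic factors, for all $N$ and $K$ when $\alpha+\beta>p/2$, and otherwise when $K$ is below a stated power of $N$. When $\alpha+\beta>p/2$, I also obtain the order of the number of cells above which coarsening has no first-order cost.

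The closest work studies a given discretization. Cochran (1968) and Iacus, King, and Porro (2011) quantify the bias of comparisons within cells, and Manski and Tamer (2002) bound regressions with interval data. Ou and Nabi (2026) use within-bin means of a mediator to obtain an error of second order in the bin width. Chan, Mátyás, and Reguly (2021) vary the brackets across subsamples. To my knowledge, the minimax problem over all coarsenings has not been solved before. For uncoarsened data, root-$N$ estimation is impossible when $\alpha+\beta<p/2$ (Robins et al., 2009). The product form of the projection bias used below comes from Robins et al. (2008).

Several tools come from other fields. Noise that removes rounding bias is known as dither (Gray and Stockham, 1993), and Zhang et al. (2017) use repeated stochastic rounding to estimate second moments. The random design adapts multilevel Monte Carlo (Heinrich, 1998; Giles, 2008), and its gain of $K^{-1/2}$ parallels that of randomized quadrature (Bakhvalov, 1959). Shared randomness also improves on private randomness in testing under communication limits (Acharya, Canonne, and Tyagi, 2020; Szabó, Vuursteen, and van Zanten, 2023). There, each sender may use a different code. Here all units enter one table, so error remains even in an infinite sample.

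Section 2 sets up the problem and states the barrier. Section 3 gives the randomized designs and their rates. Section 4 develops estimation and inference, and Section 5 concludes. All proofs are in the Supplementary Material.

## 2 Limits of Discretization

### 2.1 Modeling the Choice of Cells

Let $X\in[0,1]^p$ be the covariates, $D\in\{0,1\}$ the treatment, and $Y=DY(1)+(1-D)Y(0)$ the outcome. Write $e(x):=\Pr(D=1\mid X=x)$ and $\mu_d(x):=\mathrm E[Y(d)\mid X=x]$, and let $\omega:=e/(1-e)$ be the odds of treatment. Fix $\eta\in(0,1/2)$, $\Lambda>1$, $L\ge1$, and $\alpha,\beta>0$.

**Assumption 1 (Mean independence).** $\mathrm E[Y(d)\mid X,D]=\mu_d(X)$ a.s. for $d\in\{0,1\}$.

**Assumption 2 (Boundedness and overlap).** $|Y(d)|\le1$, $\eta\le e\le1-\eta$, and $X$ has a density $f$ with $\Lambda^{-1}\le f\le\Lambda$.

**Assumption 3 (Smoothness).** $\|e\|_\alpha\le L$ and $\|\mu_d\|_\beta\le L$ for $d\in\{0,1\}$.

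Here $\|\cdot\|_\alpha$ is the Hölder norm. It is the maximum of the sup-norms of the derivatives up to order $\lceil\alpha\rceil-1$ and the Hölder constants, with exponent $\alpha-\lceil\alpha\rceil+1$, of the derivatives of that order. The density need not be smooth. Let $\mathcal P$ be the set of distributions satisfying Assumptions 1–3.

With $\psi:=\mathrm E[D\mu_0(X)]$ and $\tilde\psi:=\mathrm E[(1-D)\mu_1(X)]$, the effects are
$$\tau_{\rm ATT}=\frac{\mathrm E[DY]-\psi}{\mathrm E[D]},\qquad \tau_{\rm ATE}=\mathrm E[(2D-1)Y]-\psi+\tilde\psi.\tag{1}$$

A *kernel* $Q$ specifies probabilities $Q_w(x)$ of the labels $w=1,\dots,K$. Each of $N$ i.i.d. units receives a label $W_i$ drawn from $Q(X_i)$, independently of everything else given $X_i$. The researcher observes $Q$ and $\{(Y_i,D_i,W_i)\}_{i=1}^N$.

**Definition 1 (Coarsening designs).**

1. A *fixed partition* is a kernel with values in $\{0,1\}$, so that $W=g(X)$.
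2. A *noisy coarsening* is an arbitrary kernel.
3. A *randomized coarsening* is a kernel drawn once at random, independently of the sample, and applied to all units.

Each class contains the preceding one. Assigning units at random to different questionnaires is a noisy coarsening, with $K$ the total number of brackets.

Let $\tau$ be either effect. For each class, the minimax risk is
$$R(N,K):=\inf_{\text{design}}\ \inf_{\hat\tau}\ \sup_{P\in\mathcal P}\big(\mathrm E[(\hat\tau-\tau)^2]\big)^{1/2},$$
where the expectation includes the draw of the kernel. Denote the three risks by $R^{\rm fix}\ge R^{\rm noise}\ge R^{\rm rand}$. Define
$$s:=\frac{\alpha+\beta}{p},\qquad s_0:=\frac{(\alpha\wedge1)+(\beta\wedge1)}{p},\qquad \underline s:=\frac{\alpha\wedge\beta}{p},\qquad \overline s:=\frac{\alpha\vee\beta}{p}.$$
Positive constants $c$ and $C$ depend only on $(p,\alpha,\beta,\eta,\Lambda,L)$ and the exponent $\gamma$ below.

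### 2.2 When No Partition Helps

**Proposition 1 (Fixed partitions).** *Let $\rho^{\rm fix}:=K^{-s_0}$ and $0<\gamma<\max\{s_0,2\underline s\}$. Under Assumptions 1–3, for both effects and all $N,K\ge1$,*
$$c\,(N^{-1/2}+\rho^{\rm fix})\le R^{\rm fix}(N,K)\le C\,(N^{-1/2}+\rho^{\rm fix}+N^{-\gamma}).$$
*Moreover, for every partition there are two distributions in $\mathcal P$ with the same law of $(Y,D,W)$ whose effects differ by at least $cK^{-s_0}$. If $\alpha,\beta>1$, they can be chosen with the same linear functions $\omega$, $\mu_0$, and $\mu_1$.*

The bounds match for all $N$ and $K$ when $\max\{s_0,2\underline s\}>1/2$. Since $s_0\le2/p$, smoothness beyond one derivative does not improve the worst-case order of the identified set. The reason is that mass can be moved within each cell so as to change the covariance of $\omega(X)$ and $\mu_0(X)$ while preserving everything observed.

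## 3 Randomized Coarsening

### 3.1 Two Designs and Their Optimality

Consider one covariate, and report $Z\sim\mathrm{Binomial}(2,X)$. Then $\mathrm E[Z/2\mid X]=X$ and $\mathrm E[Z(Z-1)/2\mid X]=X^2$. Three cells thus reveal the least squares regression of $Y$ on $X$ among the untreated, and the mean of $X$ among the treated. They identify the ATT whenever $\mu_0$ is linear. By Proposition 1, no fixed finite partition does so.

*Binomial rounding.* The first design applies this idea locally. Let $\ell:=\lceil\alpha\vee\beta\rceil-1$. For $x$ in a cube $B$, let $x^B\in[0,1]^p$ be its coordinates after rescaling $B$ to the unit cube. Rounding within $B$ reports independent draws
$$Z_k\sim\mathrm{Binomial}(2\ell,x^B_k),\qquad k=1,\dots,p.$$
Let $m_0$ be a power of $2^p$, let $m_j:=2^{pj}m_0$, and let $\mathcal D_j$ be the grid of $m_j$ congruent cubes. The design reports the cube of $\mathcal D_0$ containing $X$, together with $Z$.

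*Random refinement.* The second design also magnifies a random sample of cubes at each of $J$ scales. For $0\le j<J$, *mark* a simple random sample of
$$k_j:=\left\lceil \frac{m_0}{(1+\min\{j,J-1-j\})^2}\right\rceil$$
cubes from $\mathcal D_j$. Call a cube *active* if it belongs to $\mathcal D_0$ or is one of the $2^p$ children of a marked cube. Report the smallest active cube containing $X$, together with binomial rounding within that cube. The number of labels is at most
$$(2\ell+1)^p\{m_0+2^p(J+4m_0)\}.\tag{2}$$
The case $J=0$ is the first design.

Define
$$\rho^{\rm noise}:=K^{-s},\qquad \rho^{\rm rand}:=K^{-s-1/2}+(N\sqrt K)^{-s/(1+s)}+(NK)^{-s/(1+2\overline s)}.$$

**Theorem 2 (Optimal coarsening).** *Suppose Assumptions 1–3 hold, and let $0<\gamma<s$. Let $(R,\rho)$ be either $(R^{\rm noise},\rho^{\rm noise})$ or $(R^{\rm rand},\rho^{\rm rand})$. For both effects and all $N,K\ge1$,*
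$$c\,(N^{-1/2}+\rho)\le R(N,K)\le C\,(N^{-1/2}+\rho+N^{-\gamma}).$$
*In particular, if $s>1/2$, then for all $N$ and $K$,*
$$R^{\rm noise}\asymp N^{-1/2}+\rho^{\rm noise},\qquad R^{\rm rand}\asymp N^{-1/2}+\rho^{\rm rand}.$$
*The upper bounds are attained by binomial rounding and by random refinement, respectively, with estimators that use only counts and outcome means by cell and treatment status. The upper bound for $R^{\rm rand}$ is also attained by a random partition with no unit-level noise.*

When $s\le1/2$, the bounds still match if $K\le N^a$ for a fixed $a<1$ in the noisy case, or a fixed $a<2s$ in the randomized case. The theorem does not determine the rate for $s\le1/2$ and larger $K$.

### 3.2 Interpreting the Rates and Choosing $K$

A grid of order $K$ cubes leaves a bias of order $K^{-s}$, which is a sum of local contributions. Random refinement measures a sample of these contributions and extrapolates to the rest. This replaces the bias by a mean-zero error of order $K^{-s-1/2}$.

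The other two terms in $\rho^{\rm rand}$ arise because magnified cubes contain few units. One reflects the product of the local estimation errors in $\omega$ and $\mu_0$. The other reflects the product of one estimation error and the local variation of the rougher function.

Setting each rate equal to $N^{-1/2}$ gives the exponents
$$\kappa^{\rm fix}:=\frac1{2s_0},\qquad\kappa^{\rm noise}:=\frac1{2s},\qquad\kappa^{\rm rand}:=\max\left\{\frac1{2s+1},\ \frac{1-s}{s},\ \frac{1-2\underline s}{2s}\right\}.$$

**Corollary 3 (Number of cells needed).** *Suppose Assumptions 1–3 hold and $s>1/2$. For fixed partitions, suppose also that $\max\{s_0,2\underline s\}>1/2$. In each class, $R(N,K_N)=O(N^{-1/2})$ if and only if $\liminf K_N/N^\kappa>0$.*

**Table 1: Order of the Number of Cells Needed for Root-$N$ Estimation**

| $p$ | $\alpha$ | $\beta$ | Fixed | Noisy | Randomized |
|---|---|---|---|---|---|
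| 1 | 0.1 | 1 | $N^{5/11}$ | $N^{5/11}$ | $N^{4/11}$ |
| 2 | 2 | 2 | $N^{1/2}$ | $N^{1/4}$ | $N^{1/5}$ |
| 3 | 1 | 1 | $N^{3/4}$ | $N^{3/4}$ | $N^{1/2}$ |
| 6 | 3 | 3 | $N^{3/2}$ | $N^{1/2}$ | $N^{1/3}$ |

Each of the three terms in $\kappa^{\rm rand}$ is the largest in some row of Table 1. These are comparisons of orders, and the constant in (2) grows quickly with $p$.

## 4 Estimation and Inference

By (1), it suffices to estimate $\psi$. Exchanging the treatment groups gives the estimator of $\tilde\psi$. The remaining terms are replaced by sample means, with the estimate of $\mathrm E[D]$ truncated below at $\eta$. The resulting $\hat\tau$ is truncated to $[-2,2]$.

*Local targets.* Let $d\nu:=f(1-e)\,dx$, so that $\psi=\int\omega\mu_0\,d\nu$. For a cube $B$, let $\omega_B$ and $\mu_B$ be the $L^2(\nu)$ projections on $B$ of $\omega$ and $\mu_0$ onto polynomials of degree at most $\ell$. Put
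$$\psi_B:=\int_B\omega_B\mu_B\,d\nu,\qquad\Delta_B:=\sum_{B'\text{ child of }B}\psi_{B'}-\psi_B.$$
Let $\xi$ be the vector of monomials of degree at most $\ell$ in $X^B$, and define
$$\theta_B=(G,t,r):=\mathrm E\big[\big((1-D)\xi\xi',\ D\xi,\ (1-D)Y\xi\big)\,\big|\,X\in B\big].\tag{3}$$
Then $\psi_B=\Pr(X\in B)F_0(\theta_B)$, where $F_0(G,t,r):=t'G^{-1}r$.

To represent $\Delta_B$, let $\theta_B$ instead collect the $2^p$ triples obtained by inserting the indicator of each child in (3). Then $\Delta_B=\Pr(X\in B)F_1(\theta_B)$. Here $F_1$ is the sum of $F_0$ over the triples, minus $F_0$ at their sum.

*Recovering moments.* The binomial probabilities are the Bernstein basis. Hence every polynomial $h$ of degree at most $2\ell$ has a unique function $h^\flat$ of $Z$ with $\mathrm E[h^\flat(Z)\mid X]=h(X)$ on the reported cube. The map $h\mapsto h^\flat$ is linear and preserves constants, and $|h^\flat|$ is at most $C$ times the supremum of $|h|$ on that cube.

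Active cubes are nested or disjoint, so $W$ reveals membership in every active or marked cube. Replacing each polynomial in (3) by its image under $\flat$ gives, for each unit in $B$, an observed and uniformly bounded vector $T_i$ with mean $\theta_B$.

*Local estimators.* Both $F_0$ and $F_1$ have the form $F(\theta)=H(\theta^{(1)})'\theta^{(2)}$, where $\theta^{(2)}$ collects the coordinates involving $Y$. By Assumption 2, $\theta^{(1)}$ lies in a fixed compact set on which the Gram matrices are positive definite. Multiply $H$ by a smooth cutoff equal to one near this set, so that $H$ is smooth with compact support.

Fix an integer $q$ with $(2q-2)(1-\gamma/s)\ge1$. Suppose $B$ contains $N_B>2q$ units. Form $2q+1$ disjoint blocks of size $\lfloor N_B/(2q+1)\rfloor$, with means $\bar T_0,\dots,\bar T_{2q}$, and compute
$$\left(\sum_{k=0}^{2q-1}\frac1{k!}\nabla^kH(\bar T^{(1)}_0)\big[\bar T^{(1)}_1-\bar T^{(1)}_0,\dots,\bar T^{(1)}_k-\bar T^{(1)}_0\big]\right)'\bar T^{(2)}_{2q}.\tag{4}$$
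This is a Taylor correction with sample splitting, as in Koltchinskii and Li (2023). Let $\hat F_B$ be the average of (4) over all orderings of the units, and set $\hat F_B:=0$ if $N_B\le2q$. The estimator $\hat F_B$ is linear in the outcomes and symmetric in the units. It therefore depends only on counts and outcome means by $(D,W)$.

Writing $\hat F_{0,B}$ and $\hat F_{1,B}$ for the two versions, the estimator of $\psi$ is
$$\hat\psi:=\sum_{B\in\mathcal D_0}\frac{N_B}N\hat F_{0,B}+\sum_{j=0}^{J-1}\frac{m_j}{k_j}\sum_{\text{marked }B\in\mathcal D_j}\frac{N_B}N\hat F_{1,B}.\tag{5}$$

*Tuning.* Let $\rho$ be the rate for the class, and put $M:=(\rho+N^{-\gamma})^{-1/s}$. Take $m_0$ to be the largest power of $2^p$ not exceeding $\min\{c_0K,M\}$. For binomial rounding, set $J=0$. For random refinement, let $m_J$ be the largest power of $2^p$ not exceeding $M$.

Since $M\le K^{1+1/(2s)}$, we have $J\le C\log K$. Thus (2) is at most $K$ if $c_0$ is a small constant and $K\ge K_0$ for a large constant $K_0$.

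Write $\hat{\mathrm E}$ for the sample mean, and let $\zeta:=D\mu_0(X)+(1-D)\omega(X)(Y-\mu_0(X))$. Note that $\mathrm E[\zeta]=\psi$.

**Proposition 4 (Linear expansion).** *Suppose Assumptions 1–3 hold, $0<\gamma<s$, $K\ge K_0$, and $M\ge1$. There is a constant $\lambda>0$ such that, for both designs,*
$$\sup_{P\in\mathcal P}\big(\mathrm E[(\hat\psi-\hat{\mathrm E}[\zeta])^2]\big)^{1/2}\le C\big(\rho+N^{-\gamma}+N^{-1/2}m_0^{-\lambda}\big).$$

**Corollary 5 (Efficiency).** *Under the conditions of Corollary 3, choose an admissible $\gamma>1/2$ and suppose $K_N/N^\kappa\to\infty$. In each class, $\sqrt N(\hat\tau-\tau)\rightsquigarrow\mathcal N(0,V)$, where $V$ is the efficiency bound of Hahn (1998) for uncoarsened data. Cell counts, means, and variances yield a consistent estimator of $V$.*

The estimator for fixed partitions is given in Section S.3. When $V>0$, the usual Wald interval is asymptotically valid and as short as the efficient interval based on exact covariates.

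## 5 Conclusion

With smooth regression functions and a covariate density that is only bounded above and below, much of the worst-case loss from discretization comes from using a fixed partition. Theorem 2 isolates the part that is forced by the number of cells. The optimal designs use neither the treatment nor the outcome, so one coarsening can serve many studies.

The designs are tuned to the smoothness and the sample size, and they carry no formal privacy guarantee. Cells chosen after inspecting the data, such as strata of an estimated propensity score, are outside the analysis.

---

# Supplementary Material

## S.1 Proofs for Section 2

The lower bound $cN^{-1/2}$ holds even when $X$ is observed. Take $X$ uniform, $e=1/2$, and $Y(0)=0$, and let $Y(1)\in\{-1,1\}$ have constant mean $0$ or $cN^{-1/2}$. The two sample laws have bounded Kullback–Leibler divergence, and the two-point method applies.

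In all other constructions, $Y(1)=0$, and $Y(0)\in\{-1,1\}$ has mean $\mu_0(X)$ given $(X,D)$. The constant $\epsilon>0$ is small, and $|S|$ denotes the volume of a set $S$.

*A family of alternatives.* Let $m$ be the $p$th power of an integer. Fix a smooth function $\phi$ supported in $(0,1)^p$ with $\int\phi=0$ and $\int\phi^2=1$. Let $\phi_j(x):=\phi(x^B)$ on the $j$th cube $B$ of the grid of $m$ cubes, and zero elsewhere. For $u\in[-1,1]^m$, write $\phi_u:=\sum_ju_j\phi_j$. Put $\delta_e:=\epsilon m^{-\alpha/p}$ and $\delta_\mu:=\epsilon m^{-\beta/p}$.

Under $P_{u,v}$, let $\Pr(D=1)=1/2$ and $\mu_0=\delta_\mu\phi_v$. Let $X$ be uniform given $D=0$ and have density $\omega=1+\delta_e\phi_u$ given $D=1$. Then $\|\omega-1\|_\alpha$ and $\|\mu_0\|_\beta$ are at most $C\epsilon$. For small $\epsilon$, it follows that $\omega\ge1/2$ and $P_{u,v}\in\mathcal P$. Moreover,
$$\psi=\frac{\delta_e\delta_\mu}{2}\,\frac{u'v}m,\qquad\tau_{\rm ATE}=-\psi,\qquad\tau_{\rm ATT}=-2\psi.\tag{S.1}$$

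Given a kernel $Q$, let $\pi_w:=\int Q_w$ and discard labels with $\pi_w=0$. Define the matrix $A_{wj}:=(m/\pi_w)^{1/2}\int Q_w\phi_j$. By Cauchy–Schwarz, $\|Au\|^2\le m\sum_w\int Q_w\phi_u^2=\|u\|^2$. Hence
$$\|A\|_{\rm op}\le1,\qquad\operatorname{rank}A\le K,\qquad\operatorname{tr}(A'A)\le K.\tag{S.2}$$
For $y=\pm1$, the observed law is given by
$$\begin{aligned}\Pr(W=w\mid D=1)&=\pi_w+\delta_e(\pi_w/m)^{1/2}(Au)_w,\\ \Pr(W=w,Y=y\mid D=0)&=\tfrac12\{\pi_w+y\,\delta_\mu(\pi_w/m)^{1/2}(Av)_w\}.\end{aligned}\tag{S.3}$$

**Lemma S.1 (Any single kernel).** *For every kernel there are two distributions in $\mathcal P$ with the same observed law whose effects differ by at least $cK^{-s}$.*

*Proof.* Choose $2K\le m\le CK$, and let $u$ be an extreme point of $[-1,1]^m\cap\ker A$. If more than $K$ coordinates of $u$ were in $(-1,1)$, some nonzero vector in $\ker A$ would be supported on them. This would contradict extremality. Thus $\|u\|^2\ge m/2$. By (S.3), $P_{u,u}$ and $P_{0,0}$ have the same observed law, and (S.1) gives the difference in effects. ∎

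**Lemma S.2 (Moving mass within cells).** *Let $S_1,\dots,S_K$ be a partition, and let $a$ and $b$ be functions with $\|a\|_\alpha,\|b\|_\beta\le C$. Define*
$$\mathsf d(S):=\inf_{c_0,c_1,c_2\in\mathbb R}\int_S|ab-c_0-c_1a-c_2b|.$$
*There are two distributions in $\mathcal P$, both with $\omega=1+\epsilon a$, $\mu_0=\epsilon b$, and $\mu_1=0$, that have the same observed law and whose effects differ by at least $c\sum_w\mathsf d(S_w)$.*

*Proof.* Apply the Hahn–Banach theorem in each $L^1(S_w)$. This gives a function $\sigma$ with $|\sigma|\le1$ that is orthogonal to $1$, $a$, and $b$ on every cell and satisfies $\int_{S_w}\sigma ab=\mathsf d(S_w)$.

Let $z^{-1}:=\int(1+\omega)$. Give $(X,D)$ the density $z(1\pm\epsilon\sigma)$ at $D=0$ and $z(1\pm\epsilon\sigma)\omega$ at $D=1$. For small $\epsilon$, both distributions belong to $\mathcal P$.

The observed law is determined by the cell integrals of $1$, $\omega$, and $\mu_0$ against $z(1\pm\epsilon\sigma)$. These do not depend on the sign. The two values of $\psi$ differ by $2z\epsilon^3\sum_w\mathsf d(S_w)$, and the other terms in (1) agree. ∎

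*Proof of the lower bound in Proposition 1.* If $\alpha,\beta\le1$, then $s_0=s$ and Lemma S.1 applies. Two cases remain.

*Both indices exceed one.* Consider $a=b=x_i$, and write $\mathsf d_i$ for the corresponding distance. For a monic quadratic $h$, the set $\{|h|\le t\}$ has length at most $3\sqrt t$. Given a cell $S$, choose $t$ so that $(3\sqrt t)^p=|S|/2$. For any monic quadratics $h_1,\dots,h_p$, we then have $\max_i|h_i(x_i)|>t$ on at least half of $S$. Hence
$$\sum_i\mathsf d_i(S)\ge c|S|^{1+2/p}.$$
By convexity, $\sum_w|S_w|^{1+2/p}\ge K^{-2/p}$. Some coordinate therefore satisfies $\sum_w\mathsf d_i(S_w)\ge cK^{-2/p}$, and Lemma S.2 applies.

*Exactly one index exceeds one.* The distance $\mathsf d$ is symmetric in $a$ and $b$, so suppose $\alpha\le1<\beta$. Take a grid of $m$ cubes with $4^{p+1}K\le m\le CK$. Let $\chi_j$ be rescaled copies of a smooth function supported inside the cube and equal to one on its *core*, the concentric cube of half the side length. For signs $u_j$, let $a:=m^{-\alpha/p}\sum_ju_j\chi_j$. Let $S_w^\pm$ be the part of $S_w$ lying in cores with sign $\pm$.

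With independent random signs, $|S_w^+|-|S_w^-|$ has mean zero and variance at most $|S_w|/m$. Thus some choice of signs satisfies
$$\sum_w\big||S_w^+|-|S_w^-|\big|\le\sqrt{K/m}\le2^{-p-1}.$$
The cores have total volume $2^{-p}$. Therefore $y_w:=\min\{|S_w^+|,|S_w^-|\}$ satisfies $\sum_wy_w\ge2^{-p-2}$.

Fix $w$, and define the seminorms $n_\pm(\vartheta):=\inf_{t}\int_{S_w^\pm}|\vartheta'x-t|\,dx$ on $\mathbb R^p$. Any cube of volume $|S_w^\pm|/2$ misses at least half of $S_w^\pm$. Hence there are coordinate vectors $\iota_+$ and $\iota_-$ with
$$n_\pm(\iota_\pm)\ge\varrho:=c\,y_w^{1+1/p}.$$
If $n_-(\iota_+)\ge\varrho/2$, take $\vartheta=2\iota_+$. If instead $n_+(\iota_-)\ge\varrho/2$, take $\vartheta=2\iota_-$. Otherwise take $\vartheta=\iota_++\iota_-$. In every case, both seminorms at $\vartheta$ are at least $\varrho/2$.

Let $b:=\vartheta'x$. On $S_w^\pm$, the integrand defining $\mathsf d$ has the form $|(\pm m^{-\alpha/p}-c_2)b-\text{constant}|$. One of the two coefficients has absolute value at least $m^{-\alpha/p}$. So $\mathsf d(S_w)\ge m^{-\alpha/p}\varrho/2$.

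There are at most $p^2$ possible vectors $\vartheta$. One of them therefore satisfies
$$\sum_w\mathsf d(S_w)\ge c\,m^{-\alpha/p}\sum_wy_w^{1+1/p}\ge cK^{-(\alpha+1)/p},$$
and Lemma S.2 applies. ∎

## S.2 Proofs for Section 3

*Proof of the lower bounds in Theorem 2.* The term $N^{-1/2}$ was treated above, and Lemma S.1 gives the bound for noisy coarsenings. For randomized coarsenings, I place priors on $(u,v)$ that are independent of $Q$. By (S.1), it suffices to bound the error in estimating $\psi$. Estimators may be taken to be bounded.

*The term $K^{-s-1/2}$.* This step is a van Trees argument (Gill and Levit, 1995) along $\ker A$. Choose $2K\le m\le CK$. Let the $u_j$ be independent random signs. Independently, let the $v_j$ be i.i.d. with density $\cos^2(\pi x/2)$ on $[-1,1]$. Their joint density $h$ is continuously differentiable on $\mathbb R^m$. The score $\varsigma:=-\nabla\log h(v)$ has mean zero and covariance matrix $\pi^2I$.

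By (S.3), the mean of an estimator of $u'v$ given $(Q,u,v)$ is a function $g(Q,u,Av)$. Replacing the estimator by $g$ does not increase its mean squared error.

Fix $(Q,u)$, and let $z$ be the orthogonal projection of $u$ on $\ker A$. As a function of $v$, $g$ is constant along lines parallel to $z$. Integration by parts along these lines gives
$$\mathrm E_v[(u'v-g)\,z'\varsigma]=u'z=\|z\|^2.$$
By Cauchy–Schwarz, $\mathrm E_v[(u'v-g)^2]\ge\|z\|^2/\pi^2$. For every $Q$, we have $\mathrm E_u\|z\|^2=\dim\ker A\ge m/2$. The mean squared error for $\psi$ is therefore at least $c\,\delta_e^2\delta_\mu^2/m\ge cK^{-2s-1}$.

*The remaining two terms.* Let $\Pi$ be the uniform distribution on $[-1,1]^m$. Under the prior $H_1$, draw $u\sim\Pi$ and set $v=u$. Under $H_0$, draw $u$ and $v$ independently from $\Pi$.

Give the researcher the labels $\mathcal U$ of $N$ treated units, and the labels and outcomes $\mathcal V$ of $N$ untreated units. The actual sample can be simulated from these, because $\Pr(D=1)=1/2$.

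Fix $Q$. By (S.3), the law of $\mathcal U$ depends only on $u$, and that of $\mathcal V$ only on $v$. The law of $(\mathcal U,\mathcal V)$ under $H_0$ is thus the product of its marginals under $H_1$. The Kullback–Leibler divergence of the $H_1$ mixture from the $H_0$ mixture is the mutual information $I(\mathcal U;\mathcal V)$ under $H_1$.

Bounding each divergence by the chi-square divergence in (S.3), and using $\omega\ge1/2$, gives
$$\begin{aligned}\mathrm{KL}(P_{\mathcal U\mid u}\,\|\,P_{\mathcal U\mid\tilde u})&\le\frac{2N\delta_e^2}{m}\|A(u-\tilde u)\|^2,\\ \mathrm{KL}(P_{\mathcal V\mid v}\,\|\,P_{\mathcal V\mid0})&\le\frac{N\delta_\mu^2}{m}\|Av\|^2.\end{aligned}\tag{S.4}$$
Mutual information is at most the average divergence from any fixed reference law. Since $\mathrm E\|Au\|^2\le K$ by (S.2), under $H_1$,
$$I(u;\mathcal U)\le\frac{2NK\delta_e^2}m,\qquad I(u;\mathcal V)\le\frac{NK\delta_\mu^2}m.$$
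The variables $\mathcal U$ and $\mathcal V$ are independent given $u$. Data processing therefore yields
$$I(\mathcal U;\mathcal V)\le2\epsilon^2NK\,m^{-1-2\overline s}.\tag{S.5}$$

A second bound comes from a strong data processing inequality, a device used for correlation estimation by Hadar et al. (2019). Talagrand (1996) shows that the standard Gaussian law $\Gamma$ on $\mathbb R^m$ satisfies $\mathsf W_2^2(\cdot,\Gamma)\le2\,\mathrm{KL}(\cdot\,\|\,\Gamma)$, where $\mathsf W_2$ is the quadratic Wasserstein distance. The same inequality holds for $\Pi$. Indeed, $\Pi$ is the image of $\Gamma$ under the coordinatewise map $x\mapsto2\Phi(x)-1$, which is a 1-Lipschitz bijection onto the open cube.

Couple the posterior $\Pi(\cdot\mid\mathcal V)$ optimally with $\Pi$. Joint convexity of the divergence, (S.4), and $\|A\|_{\rm op}\le1$ give
$$\mathrm{KL}(P_{\mathcal U\mid\mathcal V}\,\|\,P_{\mathcal U})\le\frac{2N\delta_e^2}m\,\mathsf W_2^2\big(\Pi(\cdot\mid\mathcal V),\Pi\big)\le\frac{4N\delta_e^2}m\,\mathrm{KL}\big(\Pi(\cdot\mid\mathcal V)\,\|\,\Pi\big).$$
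Averaging over $\mathcal V$ yields
$$I(\mathcal U;\mathcal V)\le\frac{4N\delta_e^2}m\,I(u;\mathcal V)\le4\epsilon^4N^2K\,m^{-2-2s}.\tag{S.6}$$

Let
$$m_*:=\min\big\{(N\sqrt K)^{1/(1+s)},\ (NK)^{1/(1+2\overline s)}\big\},$$
and choose $\max\{128,m_*\}\le m\le Cm_*$. Then (S.5) or (S.6) gives $I(\mathcal U;\mathcal V)\le4\epsilon^2$ for every $Q$. The kernel has the same law under both priors. For small $\epsilon$, Pinsker's inequality shows that the two error probabilities of any test between the priors sum to at least $1/2$.

The variable $u'v/m$ has mean $0$ under $H_0$ and $1/3$ under $H_1$. Its variance is at most $1/(9m)$ under each. It is thus within $1/12$ of its mean except with probability $16/m\le1/8$.

Put $\delta:=\delta_e\delta_\mu/2$. Given an estimator $\hat\psi$ with maximal mean squared error $\mathsf r^2$, consider the test that rejects $H_0$ when $\hat\psi>\delta/6$. Its error probabilities sum to at most $1/4+2(12\mathsf r/\delta)^2$. Hence $\mathsf r\ge c\delta\ge c\,m_*^{-s}$, and $m_*^{-s}$ is the larger of the last two terms in $\rho^{\rm rand}$. ∎

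The upper bounds are proved in Section S.3.

*Proof of Corollary 3.* Take $\gamma=1/2$ in Proposition 1 and Theorem 2. Then $R=O(N^{-1/2})$ if and only if every term of $\rho$ is $O(N^{-1/2})$. Solving for $K$, and using $s=\underline s+\overline s$, gives the stated exponents. ∎

## S.3 Proofs for Section 4

Write $\|\cdot\|_2$ for the root mean square of a random variable.

**Lemma S.3 (One cube).** *Let $F$ be $F_0$ or $F_1$. Condition on the marks and on $N_B=n\ge1$, and let $\bar T$ be the mean of the $T_i$ in $B$. Then*
$$\hat F_B=F(\theta_B)+\nabla F(\theta_B)'(\bar T-\theta_B)+\mathsf R_B,\qquad|\mathrm E[\mathsf R_B]|\le Cn^{-q},\qquad\mathrm E[\mathsf R_B^2]\le Cn^{-2}.$$

*Proof.* For $n\le2q$, the remainder is bounded and the claim follows by enlarging $C$. Suppose $n>2q$, and write $\theta=\theta_B$.

The blocks are independent. Given $\bar T_0$, the first factor of (4) therefore has mean equal to the Taylor polynomial of $H$ of degree $2q-1$ around $\bar T_0^{(1)}$, evaluated at $\theta^{(1)}$. The second factor is independent of the first and has mean $\theta^{(2)}$. The bias of (4) is thus at most $C\,\mathrm E\|\bar T_0-\theta\|^{2q}\le Cn^{-q}$.

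Expanding (4) around $\theta$ gives
$$F(\theta)+\nabla_1F(\theta)'(\bar T_1^{(1)}-\theta^{(1)})+\nabla_2F(\theta)'(\bar T_{2q}^{(2)}-\theta^{(2)})+O\big(\max_k\|\bar T_k-\theta\|^2\big).$$
The last term has root mean square at most $C/n$. Averaging over orderings replaces the block means in the linear terms by $\bar T$. It preserves the mean of the remainder and does not increase its mean square. ∎

**Lemma S.4 (One scale).** *Condition on the marks. Let $\mathcal B$ be the family of $k$ cubes, each of volume $1/m$, in one of the sums over cubes in (5). Let $F$ be the corresponding function, and suppose $m\le N^{\gamma/s}$. Define*
$$\zeta_{\mathcal B}:=\sum_{B\in\mathcal B}\mathbb I\{X\in B\}\big(F(\theta_B)+\nabla F(\theta_B)'(T-\theta_B)\big).$$
*Then $\mathrm E[\zeta_{\mathcal B}]=\sum_{B\in\mathcal B}\Pr(X\in B)F(\theta_B)$, and*
$$\Big\|\sum_{B\in\mathcal B}\frac{N_B}N\hat F_B-\hat{\mathrm E}[\zeta_{\mathcal B}]\Big\|_2\le\frac{C\sqrt k}N.$$

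*Proof.* The mean follows from $\mathrm E[T\mid X\in B]=\theta_B$. The difference in the last display equals $\sum_BN_B\mathsf R_B/N$.

Given which units fall in which cubes, the $\mathsf R_B$ are independent. By Lemma S.3, the conditional variance of the sum is at most $Ck/N^2$. Its conditional mean is at most $CN^{-1}\sum_B(1+N_B)^{1-q}$ in absolute value.

Since $N_B$ is binomial with mean at least $N/(\Lambda m)$,
$$\mathrm E[(1+N_B)^{2-2q}]\le C(m/N)^{2q-2}\le C/N,$$
where the last step uses the choice of $q$. The conditional mean therefore has root mean square at most $CkN^{-3/2}$. This is at most $C\sqrt k/N$, because $k\le m\le N$. ∎

*Proof of Proposition 4.* All scales satisfy $m_j\le M\le N^{\gamma/s}$, so Lemma S.4 applies to each.

*Approximation.* The Gram matrices in (3) have eigenvalues bounded away from zero and infinity. The local projections are therefore uniformly bounded operators in the sup-norm. Since $\|\omega\|_\alpha\le C$, comparison with Taylor polynomials gives
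$$\sup_B|\omega-\omega_B|\le C|B|^{\alpha/p},\qquad\sup_B|\mu_0-\mu_B|\le C|B|^{\beta/p}.\tag{S.7}$$
By orthogonality,
$$\int_B\omega\mu_0\,d\nu-\psi_B=\int_B(\omega-\omega_B)(\mu_0-\mu_B)\,d\nu=O(|B|^{1+s}).$$
Hence $|\Delta_B|\le C|B|^{1+s}$. Telescoping over scales gives
$$\psi=\sum_{B\in\mathcal D_0}\psi_B+\sum_{j<J}\sum_{B\in\mathcal D_j}\Delta_B+O(m_J^{-s}).\tag{S.8}$$
In both designs $m_J\ge cM$, so $m_J^{-s}\le C(\rho+N^{-\gamma})$.

*The base grid.* The vectors $G^{-1}t$ and $G^{-1}r$ are the coefficients of $\omega_B$ and $\mu_B$. The differential of $F_0$ is
$$dF_0=(G^{-1}r)'dt+(G^{-1}t)'dr-(G^{-1}t)'(dG)(G^{-1}r).\tag{S.9}$$
Since $F_0$ is homogeneous of degree one, $F_0(\theta_B)=\nabla F_0(\theta_B)'\theta_B$. On $\{X\in B\}$, it follows that
$$\zeta_{\mathcal D_0}=D\mu_B^\flat+(1-D)\big(Y\omega_B^\flat-(\omega_B\mu_B)^\flat\big).$$
By (S.7), each of these polynomials is within $Cm_0^{-(\alpha\wedge\beta\wedge1)/p}$, uniformly on $B$, of the value at $X$ of the function it approximates. The map $\flat$ is bounded and preserves constants. Therefore $|\zeta_{\mathcal D_0}-\zeta|\le Cm_0^{-(\alpha\wedge\beta\wedge1)/p}$.

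By Lemma S.4, the first sum in (5) equals $\sum_{B\in\mathcal D_0}\psi_B+\hat{\mathrm E}[\zeta]-\psi$, up to an error with root mean square at most
$$CN^{-1/2}\big\{m_0^{-(\alpha\wedge\beta\wedge1)/p}+(m_0/N)^{1/2}\big\}\le CN^{-1/2}m_0^{-\lambda}.$$
The last step holds for a small $\lambda>0$, because $N\ge m_0^{s/\gamma}$. Together with (S.8), this proves the result when $J=0$.

*The refined scales.* Suppose $J\ge1$. Then $m_0\asymp K$. Let $\mathcal B$ be the marked cubes in $\mathcal D_j$.

By (S.9), the derivative of $F_1$ with respect to the triple of a child $B'$ has three parts. They are the coefficients of $\mu_{B'}-\mu_B$, the coefficients of $\omega_{B'}-\omega_B$, and the difference of the corresponding outer products. By (S.7) and equivalence of norms on polynomials, $\|\nabla F_1(\theta_B)\|\le Cm_j^{-\underline s}$. Also $|F_1(\theta_B)|\le Cm_j^{-s}$. Hence, given the marks,
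$$\mathrm E[\zeta_{\mathcal B}^2]\le C\,(k_j/m_j)\,m_j^{-2\underline s}.$$

Over the draw of the marks, $(m_j/k_j)\sum_{B\in\mathcal B}\Delta_B$ has mean $\sum_{B\in\mathcal D_j}\Delta_B$ and variance at most $Cm_j^{-2s}/k_j$. Combining these facts with Lemma S.4, the $j$th term of (5) estimates $\sum_{B\in\mathcal D_j}\Delta_B$ with root mean squared error at most
$$\frac C{\sqrt{k_j}}\left(m_j^{-s}+\frac{m_j^{1/2-\underline s}}{\sqrt N}+\frac{m_j}N\right).$$

Now $k_j^{-1/2}\le CK^{-1/2}(1+\min\{j,J-1-j\})$, and $m_j$ grows geometrically. By Minkowski's inequality, the total error over $j<J$ is at most
$$C\left(K^{-s-1/2}+\frac{m_J^{1/2-\underline s}+J^2}{\sqrt{NK}}+\frac{m_J}{N\sqrt K}\right),$$
where $J^2$ covers the case $\underline s\ge1/2$.

The inequality $m_J\le(\rho^{\rm rand})^{-1/s}$ implies $m_J^{1+2\overline s}\le NK$ and $m_J^{1+s}\le N\sqrt K$. Both terms involving $m_J$ are therefore at most $m_J^{-s}$. Finally, $J^2/\sqrt K\le Cm_0^{-1/4}$. Taking $\lambda\le1/4$ and using (S.8) completes the proof. ∎

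*Proof of the upper bounds in Theorem 2.* If $K<K_0$ or $M<1$, the claimed bound exceeds a positive constant, and $\hat\tau=0$ suffices. Otherwise, apply Proposition 4 to $\psi$ and $\tilde\psi$. Since $\zeta$ is bounded and $\mathrm E[D]\ge\eta$, the bound follows from (1).

To remove the unit-level noise, generate $Z_k$ as the number of $2\ell$ uniform variables that fall below $x_k^B$. Divide $[0,1]^p$ into at least $N^4$ congruent small cubes. Draw the uniform variables once for each small cube, as part of the design. The label is then a function of $X$.

Two sampled units share a small cube with probability at most $\Lambda N^{-2}$. Outside this event, the data can be coupled to equal those under independent rounding. Since $\hat\tau$ is bounded, its mean squared error changes by $O(N^{-2})$. ∎

*Proof of the upper bound in Proposition 1.* Suppose first that $\alpha\wedge\beta\le1$, so that $\max\{s_0,2\underline s\}=s_0$. Apply the result for binomial rounding with smoothness indices $\alpha\wedge1$ and $\beta\wedge1$. Then $\ell=0$ and $Z=0$, so the design is a fixed partition.

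Suppose next that $\alpha\wedge\beta>1$, so that the maximum is $2\underline s$. As before, $K$ may be taken to exceed a constant. Report the center $\bar X$ of the cube containing $X$ in the finest dyadic grid with at most $K$ cubes. Let $m_0$ be the largest power of $2^p$ not exceeding $\min\{c_0K,N^{\gamma/(2\underline s)}\}$. For small $c_0$, each cube of $\mathcal D_0$ contains at least $\ell+1$ centers along each axis.

Use (5) with $J=0$, with the monomials in (3) evaluated at $\bar X$, and with $2\underline s$ in place of $s$ in the choice of $q$. These monomials are observed. Their Gram matrix under the uniform law on the centers is positive definite, and it converges to a positive definite matrix as the number of centers grows. By Assumption 2, the matrices $G$ are therefore uniformly positive definite. Lemmas S.3 and S.4 apply as before.

Let $\omega_B$ and $\mu_B$ now be the projections on polynomials in $\bar X$. Since $\omega$ and $\mu_0$ are Lipschitz, both bounds in (S.7) hold with right side $C(K^{-1/p}+m_0^{-\underline s})$. By orthogonality, the bias is at most
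$$C(K^{-2/p}+m_0^{-2\underline s})\le C(K^{-2/p}+N^{-\gamma}).$$
Also $|\zeta_{\mathcal D_0}-\zeta|\le Cm_0^{-1/p}$. Thus the expansion in Proposition 4 holds with $\rho=\rho^{\rm fix}$, and the bound follows from (1). ∎

*Proof of Corollary 5.* The conditions imply $\rho+N^{-\gamma}=o(N^{-1/2})$ and $m_0\to\infty$. Hence $\hat\psi=\hat{\mathrm E}[\zeta]+o_P(N^{-1/2})$, and likewise for $\tilde\psi$. Substituting in (1) shows that the ATT and ATE estimators are asymptotically linear, with respective influence functions
$$\frac{D(Y-\mu_0-\tau_{\rm ATT})-(1-D)\omega(Y-\mu_0)}{\mathrm E[D]}$$
and
$$\mu_1-\mu_0-\tau_{\rm ATE}+\frac{D(Y-\mu_1)}e-\frac{(1-D)(Y-\mu_0)}{1-e}.$$
These are the efficient influence functions of Hahn (1998), and the central limit theorem gives the limit law.

To estimate $V$, replace $e$ and $\mu_d$ by the treated share and the group outcome means in each cube of $\mathcal D_0$. Replace $\tau$ and $\mathrm E[D]$ by their estimates. The ratio $N/m_0$ grows at least as a positive power of $N$, and $m_0\to\infty$. Bernstein's inequality and a union bound therefore show that the estimates of $e$ and $\mu_d$ are uniformly consistent. The sample mean square of the fitted influence function then converges in probability to $V$. It depends only on counts, means, and variances by $(D,W)$. ∎
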